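# Sketched CWY: Work-Efficient Parallel Evaluation of Householder Products and Stable Rank-One Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying $L$ Householder reflections to a vector in $\mathbb R^N$ takes $O(NL)$ operations but $L$ sequential steps. The compact WY (CWY) transform removes the sequential steps at the price of a Gram matrix, which costs $NL^2$ classical operations. We show that the Gram matrix is unnecessary if the answer is needed only to accuracy $\epsilon$ with high probability. Our randomized algorithm has polylogarithmic depth and work $\widetilde O(NL+L^\omega)$, where $\omega$ is the exponent of the matrix multiplication algorithm used. Its dependence on $1/\epsilon$ is polylogarithmic, and it makes no assumption on the reflections. As a consequence, $N$ reflections can be applied in nearly quadratic work and depth $\widetilde O(N^{(\omega-2)/(\omega-1)})$. This is $\widetilde O(\sqrt N)$ with classical multiplication and $N^{1/5+o(1)}$ with the recent bound $9/4$ on the exponent. We show that a smaller depth exponent would parallelize arbitrary dense orthogonal recurrences with less work than multiplying their matrices. The algorithm extends to stable diagonal-plus-rank-one recurrences, and to the iterates of SGD on linear models with well-conditioned scalar losses and bounded step sizes. All bounds count exact arithmetic operations.

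## 1 INTRODUCTION

Products of Householder reflections are a standard way to keep a weight matrix orthogonal during training (Mhammedi et al., 2017). The same chain of rank-one updates appears in the delta rule of linear transformers (Yang et al., 2024), in the Kaczmarz method, and in stochastic gradient descent (SGD) for least squares. Each update is cheap, but it has to wait for the previous one.

Existing algorithms for applying $L$ such updates to a vector in $\mathbb R^N$ are of two kinds (see Table 1):

- Sequential algorithms perform the optimal $O(NL)$ operations in $L$ rounds.
- WY-type algorithms merge $b$ updates into one round by computing all their pairwise inner products. With classical multiplication this multiplies the work by $b$.

Likhosherstov et al. (2021) asked for a method that remains usable when cubic work is too expensive and a small $L$ is too restrictive. Their CWY parametrization is of the second kind, and its work is again cubic at $L=N$. To our knowledge, no earlier algorithm applies $N$ arbitrary reflections with work $N^{2+o(1)}$ and depth $N^{1-\Omega(1)}$.

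We give such an algorithm, called *sketched CWY* (S-CWY). It is randomized and returns the answer to any prescribed accuracy $\epsilon$. Our results are as follows.

1. Any $L$ reflections can be applied in **polylogarithmic depth with work $\widetilde O(NL+L^\omega)$**, which removes the $NL^2$ term of CWY. Applied to blocks of reflections, this gives **nearly linear work $\widetilde O(NL)$ and depth $\widetilde O(1+L/N^{1/(\omega-1)})$**, including gradients. At $L=N$ the depth is $\widetilde O(\sqrt N)$ with classical multiplication. It is $N^{1/5+o(1)}$ with the bound of OpenAI (2026).

2. The same bounds hold for **diagonal-plus-rank-one recurrences** whose diagonal parts are contractions and whose transition products are bounded by a constant. They also hold for **the iterates of sequential SGD on linear models**, on any data. For SGD we assume that the scalar loss has bounded condition number and that each step size is at most the inverse smoothness of its example.

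3. At $L=N$, **the whole work–depth curve is conditionally optimal**. Any polynomial improvement would give a polynomial parallel speedup for dense orthogonal recurrences, using polynomially less than one matrix multiplication per step.

The method estimates the triangular CWY matrix with an *independent* sketch for each dyadic block and uses the estimate as a preconditioner. This matrix can have condition number of order $L^2$, yet sketches of dimension $\widetilde O(L)$ suffice. Proofs are in Appendix B. The paper is theoretical and reports no experiments.

## 2 RELATED WORK

We recall the CWY transform, review earlier parallel and randomized methods, and compare their costs in Tables 1 and 2.

### 2.1 Householder Products

For nonzero $v\in\mathbb R^N$ let $H(v)=I-2vv^\top/\|v\|^2$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Let $U$ have columns $v^{(l)}/\|v^{(l)}\|$, and let $\operatorname{striu}$ denote the strictly upper-triangular part. The CWY identity (Joffrain et al., 2006) is

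$$Q=H(v^{(1)})\cdots H(v^{(L)})=I-U\Big(\tfrac12I+\operatorname{striu}(U^\top U)\Big)^{-1}U^\top. \tag{1}$$

With $L=N$, these products cover all orthogonal matrices of determinant $(-1)^N$.

### 2.2 Parallel Evaluation

#### 2.2.1 Exact Methods

**HR** (Householder reflections, Mhammedi et al., 2017) applies the factors one at a time.

**CWY** (Likhosherstov et al., 2021) precomputes the inverse in (1), following the WY representations of Bischof and Van Loan (1987) and Schreiber and Van Loan (1989). Its truncated form, T-CWY, takes the first $M$ columns of $Q$ with $L=M$ to parametrize the Stiefel manifold.

**Blocked CWY** treats groups of $b$ consecutive factors in this way. Mathiasen et al. (2020) and Yang et al. (2024) use such blocking. It is work-efficient when at least $b$ vectors share the same factors. Jambulapati et al. (2024) evaluate general rank-one recurrences with $L\le N$ in polylogarithmic depth and work $\widetilde O(NL^{\omega-1})$.

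#### 2.2.2 Approximate Methods

**SymSGD** (Maleki et al., 2017) is the closest randomized method. It randomly projects the transition matrix of each block of SGD steps. For linear updates, its output equals the sequential iterate in expectation, with variance inversely proportional to the projection dimension.

**Sketch-and-precondition** (Rokhlin and Tygert, 2008; Clarkson and Woodruff, 2013) solves systems with matrix $U^\top U$ using one sketch of $U$. We follow this template. However, a spectral approximation of $U^\top U$ need not precondition its triangular part (Section 3.2).

**Truncated series** for the exponential and Cayley maps (Singla and Feizi, 2021; Qiu et al., 2025) give shallow, approximately orthogonal layers when the parameter has controlled norm. They are different parametrizations and do not evaluate a given chain of rank-one updates.

Our analysis borrows the logarithmic factorization of triangular truncation (Kwapień and Pełczyński, 1970). It also builds on two ideas from other settings. Independent unbiased errors accumulate slowly during elimination (Kyng and Sachdeva, 2016), and coarse approximations of dyadic subproducts can be refined by Richardson iteration (Chen et al., 2023).

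### 2.3 Runtime Complexity

*Work* is the number of operations, and *depth* is the number of parallel steps. Real arithmetic, square roots, comparisons and random draws have unit cost.

We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in work $O(n^\omega)$ and depth $O(\log n)$. Classical multiplication gives $\omega=3$. Any $\omega$ above the matrix multiplication exponent $\omega_*$ is also admissible (Pan, 1987). It is known that $\omega_*<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega_*\le9/4$ (OpenAI, 2026). Only our numerical exponents depend on these bounds.

The notation $\widetilde O$ hides factors polylogarithmic in the problem parameters, including the inverse accuracy $1/\epsilon$ and the inverse failure probability $1/\delta$.

**Table 1:** Cost of $T$ successive products with $Q$, as in the rollout of a recurrent neural network (RNN). Here $b\le L\le N$, multiplication is classical, and logarithmic factors are omitted. Triangular matrices are inverted by block recursion.

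| METHOD | WORK | DEPTH | OUTPUT |
|---|---|---|---|
| HR | $TLN$ | $TL$ | exact |
| CWY | $TLN+L^2N+L^3$ | $T$ | exact |
| Blocked CWY | $TLN+LNb$ | $TL/b$ | exact |
| S-CWY (ours) | $TLN+L^3$ | $T$ | accuracy $\epsilon$ |
| Blocked S-CWY (ours) | $TLN+Lb^2$ | $TL/b$ | accuracy $\epsilon$ |

**Table 2:** Exponent of $N$ in the work, for $L=N$, $T=1$ and depth $\widetilde O(N^{1-\kappa})$. For blocked CWY we use the recent bound $n^{1+k+1/(4k)+o(1)}$ for an $n\times n^k$ by $n^k\times n$ product with $k\ge1$ (Uznański, 2026; Amanov et al., 2026). S-CWY has the smaller exponent for every $0<\kappa<1$.

| METHOD | CLASSICAL | FAST MULTIPLICATION |
|---|---|---|
| Blocked CWY | $2+\kappa$ | $2+\kappa^2/4$ |
| Blocked S-CWY (ours) | $\max(2,\,1+2\kappa)$ | $\max(2,\,1+5\kappa/4)$ |

## 3 WORK-EFFICIENT EVALUATION OF RANK-ONE RECURRENCES

We write the CWY transform for a general recurrence, introduce its sketched version, and then state upper and lower bounds.

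### 3.1 CWY Form of a Stable Recurrence

Consider the recurrence

$$x_0=g_0,\qquad x_t=A_tx_{t-1}+g_t,\qquad A_t=D_t-u_tw_t^\top\qquad(1\le t\le L), \tag{2}$$

where $D_t$ is diagonal and $u_t,w_t,g_t\in\mathbb R^N$. For $0\le s\le t\le L$ put

$$\Phi(t,s)=A_t\cdots A_{s+1},\qquad \Psi(t,s)=D_t\cdots D_{s+1},$$

with empty products equal to $I$.

We call (2) *$C$-stable*, for a given $C\ge1$, if $\|D_t\|\le1$ and $\|\Phi(t,s)\|\le C$ for all $s\le t$. In that case $\|u_t\|\|w_t\|=\|D_t-A_t\|\le2C$. After rescaling, we may and do assume that $\|u_t\|\le1$ and $\|w_t\|\le2C$. Householder products are $1$-stable. So are the delta-rule updates $I-\beta_tu_tu_t^\top$ with $\|u_t\|=1$ and $\beta_t\in[0,2]$.

Let $U_t\in\mathbb R^{N\times L}$ have $s$-th column $\Psi(t,s)u_s$ for $s\le t$, and zero columns otherwise. Let $S\in\mathbb R^{L\times L}$ be unit lower-triangular with

$$S_{ts}=w_t^\top\Psi(t-1,s)u_s\qquad(t>s).$$

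Finally, put $f_t=\sum_{s=0}^t\Psi(t,s)g_s$, and define $c\in\mathbb R^L$ by $c_t=w_t^\top f_{t-1}$.

**Theorem 1** (CWY with a residual; adapted from Joffrain et al., 2006). *For any $z\in\mathbb R^L$, let $\widehat x_t=f_t-U_tz$ and $\rho=c-Sz$. Then $\widehat x_0=g_0$ and*

$$\rho_t=w_t^\top\widehat x_{t-1}-z_t,\qquad \widehat x_t=A_t\widehat x_{t-1}+g_t+\rho_tu_t. \tag{3}$$

*In particular, $x_t=f_t-U_tS^{-1}c$. Given $z$, the vector $\rho$ and all the $\widehat x_t$ can be computed in work $O(NL)$ and depth $O(\log(2NL))$, without forming $S$.*

For reflections, $S$ is twice the transpose of the triangular matrix in (1). By Theorem 1, multiplying by $S$ is already cheap and parallel. What we need is a preconditioner for it.

### 3.2 Sketched CWY (S-CWY)

The natural first attempt is to evaluate all inner products after a single sketch $\Pi$. This requires a very accurate sketch. Suppose that all reflections equal $H(u)$ for a unit vector $u$, and that $\|\Pi u\|^2=1+\xi$ with $\xi>0$. The sketched matrix is then the CWY matrix of the factors $I-2(1+\xi)uu^\top$, whose product has norm $(1+2\xi)^L$. A Gaussian sketch needs order $L^2$ rows to keep this bounded, because the same error is repeated $L$ times.

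We make the errors independent instead. Start from the integer interval $(0,L]$. Recursively split each interval $K=(p,q]$ with at least two elements at $m=\lfloor(p+q)/2\rfloor$, into $K^-=(p,m]$ and $K^+=(m,q]$. Call the intervals that are split *nodes*. They have three properties:

- There are $L-1$ nodes.
- Every index lies in at most $h=\lceil\log_2(L+1)\rceil$ nodes.
- For every $s<t$, exactly one node has $s\in K^-$ and $t\in K^+$.

For a node $K$, let $U_K\in\mathbb R^{N\times L}$ have columns $\Psi(m,s)u_s$ for $s\in K^-$. Let $W_K\in\mathbb R^{L\times N}$ have rows $w_t^\top\Psi(t-1,m)$ for $t\in K^+$. All other columns and rows are zero. Then

$$S=I+\sum_KW_KU_K.$$

A *CountSketch* (Charikar et al., 2002) is a random matrix $\Pi\in\mathbb R^{L\times N}$ whose $i$-th column is $\sigma_i\mathbf e_{\pi(i)}$. The signs $\sigma_i$ and the positions $\pi(i)\in\{1,\dots,L\}$ are independent and uniform. Draw independent CountSketches $\Pi_{K,j}$ for every node $K$ and every $1\le j\le r$, and set

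$$\widetilde S=I+\frac1r\sum_K\sum_{j=1}^r\big(W_K\Pi_{K,j}^\top\big)\big(\Pi_{K,j}U_K\big). \tag{4}$$

This matrix is unit lower-triangular, so it is always invertible.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let (2) be $C$-stable and let $r=\lceil c_0C^4h^4\rceil$. Then $\widetilde S^{-1}$ can be computed in work $\widetilde O(C^4(NL+L^\omega))$ and depth $\widetilde O(1)$. With probability at least $1/2$,*

$$\big\|(I-S\widetilde S^{-1})^k\big\|\le512\,C^5N^2L^5\cdot3^{-k}\qquad\text{for all }k\ge2. \tag{5}$$

On this event the iteration

$$z^{(0)}=0,\qquad z^{(k+1)}=z^{(k)}+\widetilde S^{-1}\big(c-Sz^{(k)}\big) \tag{6}$$

reaches any prescribed accuracy in logarithmically many steps, for every right-hand side.

### 3.3 Work–Depth Analysis

The full algorithm cuts the recurrence into blocks of length $b$. It preprocesses all blocks in parallel by (4), and then runs (6) on one block after another.

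**Theorem 3.** *Let (2) be $C$-stable, $1\le b\le L$ and $\epsilon,\delta\in(0,1/2]$. There is a randomized preprocessing of $(D_t,u_t,w_t)_{t\le L}$ with*

$$\text{work }\ \widetilde O\big(C^4(NL+Lb^{\omega-1})\big)\quad\text{and depth }\ \widetilde O(1).$$

*After it, any input $g_0,\dots,g_L$ is processed in work $\widetilde O(NL+Lb)$ and depth $\widetilde O(L/b)$. With probability at least $1-\delta$ over the preprocessing, the outputs satisfy*

$$\max_{t}\|\widehat x_t-x_t\|\le\epsilon\sum_{t=0}^L\|g_t\|$$

*simultaneously for all inputs.*

For $C=O(1)$, the choice $b=L$ gives total work $\widetilde O(NL+L^\omega)$ and polylogarithmic depth. The choice $b=\min(L,\lfloor N^{1/(\omega-1)}\rfloor)$ gives

$$\text{work }\ \widetilde O(NL)\quad\text{and depth }\ \widetilde O\big(1+L/N^{1/(\omega-1)}\big), \tag{7}$$

including preprocessing. More generally, at $L=N$, work $\widetilde O(N^\tau)$ with $2\le\tau\le\omega$ gives depth $\widetilde O(N^{(\omega-\tau)/(\omega-1)})$.

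### 3.4 Lower Bounds

**Theorem 4.** *(a) An arithmetic circuit that computes $\operatorname{striu}(U^\top U)$ for all $U\in\mathbb R^{N\times L}$ has at least $\frac12(N\lfloor L/2\rfloor^2)^{\omega_*/3}$ gates.*

*(b) Let $2\le\tau<\omega_*$ and $0\le\gamma<(\omega_*-\tau)/(\omega_*-1)$. Suppose an algorithm applies any $N$ reflections to a unit vector in $\mathbb R^N$ in work $\widetilde O(N^\tau)$ and depth $\widetilde O(N^\gamma)$, with error at most $1/10$ with probability at least $2/3$. Then there are $\theta,\eta>0$ such that any $k=\lceil n^\theta\rceil$ orthogonal $n\times n$ matrices can be applied successively to a unit vector, with the same guarantee, in work $O(kn^{\omega_*-\eta})$ and depth $O(k^{1-\eta})$.*

Part (a) is a standard consequence of tensor symmetrization. It shows that better rectangular multiplication cannot replace sketching. At $N=\lceil L^{\omega_*-1}\rceil$, the Gram matrix costs $\Omega(L^{\omega_*(\omega_*+1)/3})$, while all of S-CWY costs $L^{\omega_*+o(1)}$. This gap is polynomial unless $\omega_*=2$.

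Part (b) matches the curve of Section 3.3. We know of no algorithm for dense recurrences with the stated costs, but we do not prove that none exists. The optimality of S-CWY is therefore conditional.

## 4 APPLICATIONS

We apply Theorem 3 to orthogonal layers and then to SGD itself.

### 4.1 Orthogonal and Stiefel Layers

**Corollary 1.** *Let $Q$ be as in (1). With probability at least $1-\delta$, for all $x,y\in\mathbb R^N$, the following can be computed within the bounds (7):*

- *$Qx$ and $Q^\top x$, with error at most $\epsilon\|x\|$;*
- *all $L$ gradients $\nabla_{v^{(l)}}(y^\top Qx)$, with errors at most $\epsilon\|x\|\|y\|/\|v^{(l)}\|$.*

These are the forward and backward operations of a Householder layer. The guarantee is uniform over inputs, so one preprocessing serves an entire RNN rollout, even though each input depends on earlier outputs.

Taking $b=L=M$ gives the analogous result for T-CWY. An $N\times M$ Stiefel matrix, or its transpose, is applied to a vector in work $\widetilde O(NM+M^\omega)$ and polylogarithmic depth. The matrix itself is never formed.

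### 4.2 Sequential SGD in Parallel

Consider the nonlinear recurrence

$$x_t=x_{t-1}-\varphi_t(a_t^\top x_{t-1})\,a_t,\qquad \|a_t\|\le1. \tag{8}$$

The vectors $a_t$ and the scalar functions $\varphi_t$ are given in advance, and evaluating $\varphi_t$ has unit cost.

**Theorem 5.** *Let $0<\alpha\le1$, and suppose that all difference quotients of every $\varphi_t$ lie in $[\alpha,2-\alpha]$. Put $R=\|x_0\|+(\sum_t\varphi_t(0)^2)^{1/2}$. With probability at least $1-\delta$, all iterates $x_1,\dots,x_L$ of (8) can be computed with error at most $\epsilon R$ in*

$$\text{work }\ \widetilde O(NL/\alpha)\quad\text{and depth }\ \widetilde O\big((1+L/N^{1/(\omega-1)})/\alpha\big).$$

To apply this to SGD, take losses $\ell_t(\xi_t^\top x)$ with $0<\mu\le\ell_t''\le\beta$, and step sizes $\eta_t>0$ with $\eta_t\beta\|\xi_t\|^2\le1$. The SGD update has the form (8) with

$$a_t=\sqrt{\eta_t\beta}\,\xi_t,\qquad \varphi_t(y)=\sqrt{\eta_t/\beta}\;\ell_t'\big(y/\sqrt{\eta_t\beta}\big),\qquad \alpha=\mu/\beta.$$

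Only the conditioning of the scalar loss enters, and $\alpha=1$ for least squares and the Kaczmarz method. The data may be arbitrarily ill-conditioned and arbitrarily ordered. Unlike minibatching, this speedup preserves the sequential iterates, to the stated accuracy.

## 5 CONCLUSION

Chains of Householder reflections, and stable rank-one recurrences in general, admit a polynomial parallel speedup with only polylogarithmic overhead in work. Independent sketches of dyadic blocks replace the Gram matrix on which WY methods rely.

We do not obtain polylogarithmic depth together with quadratic work at $L=N$. If $\omega_*>2$, Theorem 4 shows that this would require a new algorithm for dense recurrences. Our sketch size carries a factor $\log^4L$, and we have not analyzed floating-point errors or practical running times.

---

# Supplementary Materials

The appendix has two parts:

- Section A states the two concentration inequalities that we use.
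- Section B proves all results.

## A MATRIX CONCENTRATION

Let $T_1,\dots,T_n$ be independent, mean-zero random $d_1\times d_2$ matrices. Put

$$\nu=\max\Big(\Big\|\sum_i\mathbb E\,T_iT_i^\top\Big\|,\ \Big\|\sum_i\mathbb E\,T_i^\top T_i\Big\|\Big).$$

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). If $\|T_i\|\le1$ almost surely for all $i$, then for $\lambda\ge0$,

$$\mathbb P\Big(\Big\|\sum_iT_i\Big\|\ge\lambda\Big)\le(d_1+d_2)\exp\Big(\frac{-\lambda^2/2}{\nu+\lambda/3}\Big). \tag{9}$$

**Expected norm** (Tropp, 2015, Theorem I). With $c_d=4(1+2\lceil\log(d_1+d_2)\rceil)$,

$$\Big(\mathbb E\Big\|\sum_iT_i\Big\|^2\Big)^{1/2}\le\sqrt{c_d\,\nu}+c_d\Big(\mathbb E\max_i\|T_i\|^2\Big)^{1/2}. \tag{10}$$

## B PROOFS

### B.1 Theorem 1

*Proof.* We have $f_0=g_0$, $U_0=0$, and

$$f_t=D_tf_{t-1}+g_t,\qquad U_tz=D_tU_{t-1}z+z_tu_t,\qquad (Sz)_t=z_t+w_t^\top U_{t-1}z.$$

The last identity gives $\rho_t=w_t^\top\widehat x_{t-1}-z_t$. The first two give

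$$\widehat x_t=D_t\widehat x_{t-1}+g_t-z_tu_t. \tag{11}$$

Substituting $z_t=w_t^\top\widehat x_{t-1}-\rho_t$ into (11) proves (3). If $z=S^{-1}c$, then $\rho=0$ and $\widehat x_t=x_t$.

For a given $z$, (11) consists of $N$ separate scalar affine recurrences. Parallel prefix computation (Ladner and Fischer, 1980) solves each in work $O(L)$ and depth $O(\log 2L)$. Then $L$ inner products give $\rho$. ∎

### B.2 Theorem 2

We begin with a **high-level sketch**. Let $E=\widetilde S-S$. Powers of $ES^{-1}$ involve the matrices $U_KS^{-1}W_{K'}$. Lemma 1 expresses these through transition products, which are bounded however ill-conditioned $S$ is. Lemma 2 factors them as $Y_KZ_{K'}$ with small factors. As a result, all powers of $ES^{-1}$ are governed by a single matrix $X$, which is a *sum of independent terms*. Lemmas 3 and 4 show that $\|X\|\le1/4$ with probability at least $1/2$.

The case $L=1$ is trivial, so assume $L\ge2$. For $0\le s\le L$, let $W_s\in\mathbb R^{L\times N}$ have $t$-th row $w_t^\top\Psi(t-1,s)$ for $t>s$, and zero rows otherwise.

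**Lemma 1.** *For $0\le s,t\le L$,*

$$U_tS^{-1}W_s=\begin{cases}\Psi(t,s)-\Phi(t,s),&t>s,\\0,&t\le s.\end{cases}$$

*Moreover, $\|S^{-1}\|\le2C^2L$.*

*Proof.* Take the input with $g_s=y$ and all other $g_t=0$. Then $c=W_sy$. For $t\ge s$ we have $f_t=\Psi(t,s)y$ and $x_t=\Phi(t,s)y$, and both vanish for $t<s$. Theorem 1 gives $U_tS^{-1}W_sy=f_t-x_t$, which is the first claim.

For the second claim, take zero input and $z=S^{-1}\mathbf e_s$, so that $\rho=-\mathbf e_s$. By (3), $\widehat x_t=-\Phi(t,s)u_s$ for $t\ge s$, and $z_t=-w_t^\top\Phi(t-1,s)u_s$ for $t>s$. Since $S^{-1}$ is unit lower-triangular, all its entries have absolute value at most $2C^2$. ∎

**Lemma 2.** *There are deterministic matrices $Y_K\in\mathbb R^{N\times2NL}$ and $Z_K\in\mathbb R^{2NL\times N}$ such that, for all nodes $K,K'$,*

$$U_KS^{-1}W_{K'}=Y_KZ_{K'},\qquad \|Y_K\|^2,\ \|Z_K\|^2\le\Gamma:=8C^2h.$$

*Proof.* Apply the splitting of Section 3.2 to $(-1,L]=\{0,\dots,L\}$. This gives $L$ intervals $J$ with split points $m_J$, and each index lies in at most $h$ of them. Let $Y_t$ be the block row, and $Z_s$ the block column, whose blocks indexed by $J$ are

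$$(Y_t)_J=\mathbf 1[t\in J^+]\begin{bmatrix}\Psi(t,m_J)&-\Phi(t,m_J)\end{bmatrix},\qquad (Z_s)_J=\mathbf 1[s\in J^-]\begin{bmatrix}\Psi(m_J,s)\\ \Phi(m_J,s)\end{bmatrix}.$$

If $s<t$, exactly one $J$ contributes to $Y_tZ_s$, and it contributes $\Psi(t,s)-\Phi(t,s)$. If $s\ge t$, none does. By Lemma 1,

$$Y_tZ_s=U_tS^{-1}W_s\qquad\text{for all }s,t. \tag{12}$$

Each nonzero block has squared norm at most $1+C^2$. Hence $\|Y_t\|^2,\|Z_s\|^2\le2C^2h$.

Now let $K=(p,q]$ be a node with split point $m$. Then

$$U_K=U_m-\Psi(m,p)U_p,\qquad W_K=W_m-W_q\Psi(q,m),$$

because the columns $s\le p$ cancel in the first difference and the rows $t>q$ cancel in the second. Define

$$Y_K=Y_m-\Psi(m,p)Y_p,\qquad Z_K=Z_m-Z_q\Psi(q,m).$$

The claimed identity follows from (12) by expanding both sides. The norm bounds follow from $\|\Psi\|\le1$ and the triangle inequality. ∎

**Lemma 3.** *Let $P$ be an orthogonal projector on $\mathbb R^N$ of rank $\ell\le L$. Let $\Pi\in\mathbb R^{L\times N}$ be a CountSketch, and put $\Delta=P(\Pi^\top\Pi-I)P$. Then*

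$$\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\preceq\frac{\ell+1}{L}I,\qquad \|\Delta\|\le N,$$

*and $\mathbb P(\|\Delta\|>1+\lambda^2)\le2Le^{-\lambda/2}$ for $\lambda\ge3/2$.*

*Proof.* The matrix $\Xi=\Pi^\top\Pi-I$ has zero diagonal and off-diagonal entries $\sigma_i\sigma_j\mathbf 1[\pi(i)=\pi(j)]$. Thus $\mathbb E\Xi=0$. For $i\ne j$ and $k\ne l$, the expectation $\mathbb E\,\Xi_{ij}\Xi_{kl}$ is $1/L$ if $\{i,j\}=\{k,l\}$, and zero otherwise. Therefore

$$\mathbb E\,\Xi P\Xi=\frac1L\big(\ell I+P-2\operatorname{diag}(P)\big)\preceq\frac{\ell+1}LI.$$

Multiplying by $P$ on both sides gives the bound on $\mathbb E\Delta^2$. The matrix $\Pi^\top\Pi$ is positive semidefinite with trace $N$, so $\|\Delta\|\le N$.

For the tail bound, write $P=BB^\top$ with $B^\top B=I_\ell$, and let $B_i$ be the $i$-th row of $B$. Then $\Pi B=\sum_iT_i$ with $T_i=\sigma_i\mathbf e_{\pi(i)}B_i$. These terms are independent, have mean zero, and satisfy $\|T_i\|\le1$. Also

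$$\sum_i\mathbb E\,T_iT_i^\top=\frac\ell LI,\qquad \sum_i\mathbb E\,T_i^\top T_i=I.$$

By (9), $\mathbb P(\|\Pi B\|\ge\lambda)\le2Le^{-\lambda/2}$ for $\lambda\ge3/2$. Finally, $\|\Delta\|\le1+\|\Pi B\|^2$. ∎

Let $P_K$ be the orthogonal projector onto the span of the columns of $U_K$ and $W_K^\top$. Its rank is at most $|K|$. Define

$$\Delta_{K,j}=P_K(\Pi_{K,j}^\top\Pi_{K,j}-I)P_K,\qquad \Delta_K=\frac1r\sum_{j=1}^r\Delta_{K,j},\qquad X=\sum_KZ_K\Delta_KY_K.$$

Then $E=\widetilde S-S=\sum_KW_K\Delta_KU_K$. The matrices $P_K$, $Y_K$, $Z_K$ and $X$ appear only in the analysis.

**Lemma 4.** *If $c_0$ is a large enough absolute constant, then $\mathbb P(\|X\|\le1/4)\ge1/2$.*

*Proof.* The matrix $X$ is the sum of the independent, mean-zero matrices $T_{K,j}=r^{-1}Z_K\Delta_{K,j}Y_K$. We bound the three quantities in (10).

*Dimension.* The columns of all these matrices lie in the fixed subspace $\sum_K\operatorname{range}(Z_KP_K)$. Its dimension is at most $\sum_K|K|\le hL$. The rows lie in a fixed subspace with the same dimension bound. In orthonormal bases of these subspaces, (10) applies with $c_d=O(h)$.

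*Variance.* By Lemmas 2 and 3,

$$\mathbb E\,T_{K,j}T_{K,j}^\top\preceq\frac{\Gamma}{r^2}\,Z_K\big(\mathbb E\Delta_{K,j}^2\big)Z_K^\top\preceq\frac{\Gamma^2}{r^2}\cdot\frac{2|K|}L\,I.$$

The same bound holds for $\mathbb E\,T_{K,j}^\top T_{K,j}$. Summing over $K$ and $j$ gives $\nu\le2\Gamma^2h/r$.

*Largest term.* There are fewer than $rL$ terms. By Lemma 3 and a union bound,

$$\mathbb P\Big(\max_{K,j}\|\Delta_{K,j}\|>1+\lambda^2\Big)\le2rL^2e^{-\lambda/2}\qquad(\lambda\ge3/2).$$

Integrating this tail gives $(\mathbb E\max\|\Delta_{K,j}\|^2)^{1/2}=O(\log^2(rL))$. Also $\|T_{K,j}\|\le\Gamma\|\Delta_{K,j}\|/r$.

Substituting these bounds into (10), with $\Gamma=8C^2h$, yields

$$\big(\mathbb E\|X\|^2\big)^{1/2}=O\Big(\frac{C^2h^2}{\sqrt r}\Big(1+\frac{\log^2(rL)}{\sqrt r}\Big)\Big).$$

For $c_0\ge1$ we have $r\ge h^4$, so $\log^2(rL)/\sqrt r$ is bounded by an absolute constant. The right-hand side is then $O(c_0^{-1/2})$. Choose $c_0$ so that $\mathbb E\|X\|^2\le1/32$, and apply Markov's inequality. ∎

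*Proof of Theorem 2.* Suppose $\|X\|\le1/4$, and put $F=ES^{-1}$. For $n\ge2$, expand $F^n$ using $E=\sum_KW_K\Delta_KU_K$, and replace each factor $U_KS^{-1}W_{K'}$ by $Y_KZ_{K'}$. This gives

$$F^n=\Big(\sum_KW_K\Delta_KY_K\Big)\,X^{n-2}\,\Big(\sum_KZ_K\Delta_KU_K\Big)S^{-1}.$$

Each sum has fewer than $L$ terms. We also have $\|W_K\|\le2C\sqrt L$, $\|U_K\|\le\sqrt L$ and $\|\Delta_K\|\le N$. By Lemmas 1 and 2 and the inequality $h\le L$,

$$\|F^n\|\le L^2\cdot2CL\cdot N^2\cdot\Gamma\cdot2C^2L\cdot4^{2-n}\le\Lambda\,4^{-n},\qquad \Lambda:=512\,C^5N^2L^5.$$

Since $\widetilde S=(I+F)S$, we have $I-S\widetilde S^{-1}=F(I+F)^{-1}$. The matrix $F$ is strictly lower-triangular, so the binomial series for $(I+F)^{-k}$ terminates. For $k\ge2$,

$$\big\|F^k(I+F)^{-k}\big\|\le\sum_{j\ge0}\binom{k+j-1}{j}\|F^{k+j}\|\le\Lambda\,4^{-k}\Big(1-\frac14\Big)^{-k}=\Lambda\,3^{-k}.$$

Together with Lemma 4, this proves (5).

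It remains to count operations. All nodes are processed in parallel, and each takes three steps of polylogarithmic depth.

1. Prefix products of diagonal entries give the nonzero columns of $U_K$ and rows of $W_K$ in work $O(N|K|)$.
2. Drawing the $r$ sketches and applying them to these vectors takes work $\widetilde O(r(N+L)|K|)$.
3. The block of $\widetilde S$ at $K$ is the product of a $|K^+|\times rL$ matrix and an $rL\times|K^-|$ matrix. Split it into $\lceil rL/|K|\rceil$ square products of size $|K|$. The work is $O(rL|K|^{\omega-1})$, which is $O(r|K|L^{\omega-1})$.

Since $\sum_K|K|\le hL$, the total work is $\widetilde O(r(NL+L^\omega))$. Finally, invert $\widetilde S$ recursively using

$$\begin{bmatrix}S_1&0\\S_{21}&S_2\end{bmatrix}^{-1}=\begin{bmatrix}S_1^{-1}&0\\-S_2^{-1}S_{21}S_1^{-1}&S_2^{-1}\end{bmatrix}.$$

This takes work $O(L^\omega)$ and depth $O(\log^2L)$. ∎

### B.3 Theorem 3

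*Proof.* Cut $1,\dots,L$ into $\lceil L/b\rceil$ consecutive blocks of length at most $b$. Each block is a $C$-stable recurrence. For each block, compute $\lceil\log_2(L/\delta)\rceil$ independent copies of $\widetilde S^{-1}$. By Theorem 2, this has the claimed preprocessing cost. With probability at least $1-\delta$, every block has a copy satisfying (5). This event does not depend on the input, and we assume it from now on.

Put $\eta=\epsilon/(6C^3L)$, and let $k\ge2$ be the smallest integer with $\Lambda3^{-k}\le\eta$. Process the blocks in order, starting each from the computed final state of the previous block. Within a block:

1. Run $k$ steps of (6) with all copies in parallel.
2. Keep the vector $z$ with the smallest residual norm.
3. Compute the states $\widehat x_t$ as in Theorem 1.

The residual after $k$ steps is $(I-S\widetilde S^{-1})^kc$, so the chosen residual satisfies $\|\rho\|\le\eta\|c\|$. A step of (6) takes work $O(Nb+b^2)$ and logarithmic depth. The total work is therefore $\widetilde O(NL+Lb)$, and the depth is $\widetilde O(L/b)$.

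To bound the error, concatenate the residuals of the blocks. Equation (3) then holds for all $t$, so

$$\|\widehat x_t-x_t\|=\Big\|\sum_{s=1}^t\rho_s\Phi(t,s)u_s\Big\|\le C\sum_{s=1}^t|\rho_s|. \tag{13}$$

Let $G=\sum_t\|g_t\|$, so that $\|x_t\|\le CG$. We show by induction over the blocks that a block of length $\ell$ has $\sum_s|\rho_s|\le6C^2\ell\eta G$.

Suppose this holds for all earlier blocks. By (13), the current block starts from a state of norm at most $CG+\epsilon G\le2CG$. Within the block, it follows that $\|f_t\|\le3CG$ and $|c_t|\le6C^2G$. Hence

$$\sum_s|\rho_s|\le\sqrt\ell\,\eta\|c\|\le6C^2\ell\eta G,$$

which completes the induction. Now (13) gives $\|\widehat x_t-x_t\|\le6C^3L\eta G=\epsilon G$ for all $t$. ∎

### B.4 Theorem 4

*Proof.* (a) Let $n=\lfloor L/2\rfloor$. The output contains the product of an arbitrary $n\times N$ matrix and an arbitrary $N\times n$ matrix. We use two standard facts (Bürgisser et al., 1997, Chapters 14–15). A bilinear map computed with $s$ gates has tensor rank at most $2s$. The rank of the $n_1\times n_2$ by $n_2\times n_3$ matrix product is at least $(n_1n_2n_3)^{\omega_*/3}$. Together they give the claim.

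(b) Let $Q$ be an orthogonal $n\times n$ matrix. The matrix $V=2^{-1/2}\begin{bmatrix}I\\-Q\end{bmatrix}$ has orthonormal columns. The product of the $n$ reflections in these columns is therefore

$$I-2VV^\top=\begin{bmatrix}0&Q^\top\\Q&0\end{bmatrix}.$$

It maps $(x,0)$ to $(0,Qx)$. The same construction with $Q^\top$ in place of $Q$ maps $(0,x)$ to $(Qx,0)$. By alternating the two constructions, we obtain $Q_k\cdots Q_1x$ from $kn$ reflections in $\mathbb R^{2n}$. For $k\ge2$, pad the vectors with zeros to dimension $N=kn$. Writing down this instance takes work $O(N^2)$ and depth $\widetilde O(1)$.

Choose $\gamma'$ with $\gamma<\gamma'<(\omega_*-\tau)/(\omega_*-1)$, and set $\theta=\gamma'/(1-\gamma')$. Then $k=\Theta(N^{\gamma'})$ and

$$kn^{\omega_*}=\Theta\big(N^{\omega_*-\gamma'(\omega_*-1)}\big).$$

The last exponent exceeds $\tau$. So the work $\widetilde O(N^\tau)$ is polynomially smaller than $kn^{\omega_*}$, and the depth $\widetilde O(N^\gamma)$ is polynomially smaller than $k$. Any sufficiently small $\eta>0$ satisfies the claim. ∎

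### B.5 Corollary 1

*Proof.* Reflections, taken in either order, form a $1$-stable recurrence. Apply Theorem 3 to both orders, with accuracy $\epsilon'=\epsilon/12$ and failure probability $\delta/2$. This gives products with $Q$ and $Q^\top$. It also gives all the intermediate states

$$x^{(l)}=H(v^{(l+1)})\cdots H(v^{(L)})x,\qquad y^{(l)}=H(v^{(l-1)})\cdots H(v^{(1)})y,$$

with errors at most $\epsilon'\|x\|$ and $\epsilon'\|y\|$.

Put $u=v^{(l)}/\|v^{(l)}\|$. Differentiating $y^\top Qx=y^{(l)\top}H(v^{(l)})x^{(l)}$ gives

$$\nabla_{v^{(l)}}(y^\top Qx)=-\frac2{\|v^{(l)}\|}(I-uu^\top)\Big((u^\top x^{(l)})\,y^{(l)}+(u^\top y^{(l)})\,x^{(l)}\Big).$$

These $L$ expressions are evaluated in parallel in work $O(NL)$. Substituting the computed states changes each by at most

$$\frac{4(2\epsilon'+\epsilon'^2)\|x\|\|y\|}{\|v^{(l)}\|}\le\frac{\epsilon\|x\|\|y\|}{\|v^{(l)}\|}.$$

∎

### B.6 Theorem 5

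*Proof.* For $p\in\mathbb R^L$, define a linear, $1$-stable recurrence and its output $y(p)\in\mathbb R^L$ by

$$x_0(p)=x_0,\qquad x_t(p)=(I-a_ta_t^\top)x_{t-1}(p)+p_ta_t,\qquad y_t(p)=a_t^\top x_{t-1}(p).$$

Suppressing the argument $p$, we have $x_t=x_{t-1}+(p_t-y_t)a_t$. Hence

$$\|x_t\|^2-\|x_{t-1}\|^2\le2y_t(p_t-y_t)+(p_t-y_t)^2=p_t^2-y_t^2.$$

This is the energy inequality of Hassibi et al. (1996). Sum it over time, both for one trajectory and for the difference of two trajectories. This gives

$$\|y(p)\|\le\|x_0\|+\|p\|,\quad \|y(p)-y(p')\|\le\|p-p'\|,\quad \|x_t(p)-x_t(p')\|\le\|p-p'\|. \tag{14}$$

Define $\psi:\mathbb R^L\to\mathbb R^L$ by $\psi(y)_t=y_t-\varphi_t(y_t)$. It is $(1-\alpha)$-Lipschitz, so $p\mapsto\psi(y(p))$ is a contraction. If $p^*$ is its fixed point, then $x_t(p^*)$ satisfies (8). By (14),

$$\|p^*\|\le\|\psi(0)\|+(1-\alpha)(\|x_0\|+\|p^*\|),$$

and therefore $\|p^*\|\le R/\alpha$.

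Preprocess the linear recurrence once by Theorem 3, with the block size used in (7) and accuracy $\eta=\epsilon\alpha^2/(16L)$. Assume that the preprocessing succeeds. Then for every $p$, each computed state $\widehat x_t(p)$ has error at most $\eta\sqrt L(\|x_0\|+\|p\|)$. The computed output $\widehat y(p)$ thus has error at most $\eta L(\|x_0\|+\|p\|)$.

Iterate $p^{(0)}=0$ and $p^{(j+1)}=\psi(\widehat y(p^{(j)}))$, and put $e_j=\|p^{(j)}-p^*\|$. Since $\|x_0\|+\|p^{(j)}\|\le2R/\alpha+e_j$,

$$e_{j+1}\le(1-\alpha)e_j+\eta L\Big(\frac{2R}\alpha+e_j\Big)\le\Big(1-\frac\alpha2\Big)e_j+\frac{\epsilon\alpha R}8.$$

It follows that $e_j\le(1-\alpha/2)^jR/\alpha+\epsilon R/4$. For $j=\lceil(2/\alpha)\log(4/(\alpha\epsilon))\rceil$, this is at most $\epsilon R/2$.

Output the states $\widehat x_t(p^{(j)})$. By (14), each has error at most

$$e_j+\eta L\Big(\frac{2R}\alpha+e_j\Big)\le\epsilon R.$$

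The algorithm evaluates the linear recurrence $j+1=\widetilde O(1/\alpha)$ times, each within the bounds (7). ∎
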